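# Exact Pointer Race Freedom for Programs that Access Freed Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haziza, Holík, Meyer, and Wolff showed that a program which never uses a dangling pointer may be verified under garbage collection. We drop this assumption and admit reads, writes, frees, and comparisons through dangling pointers. As in their model, memory is sequentially consistent, freed cells stay accessible and keep their contents, and pointers are compared only for equality. We prove three results. (1) There is a notion of race on garbage-collected computations whose absence is necessary and sufficient for the two semantics to agree step by step on control flow, accessed objects, stored values, and arguments of operations. The agreement is a bisimulation. (2) If the semantics disagree, reusing three addresses exposes this. If cells are initialized before being read, three re-allocations do. Two do not suffice. (3) The characterization in (1) extends to read-only sections that go astray in reused memory and then restart. As an application, Treiber's stack and Michael and Scott's queue, with unbounded version counters and immediate reuse, are bisimilar to their garbage-collected semantics.

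## 1 Introduction

A verifier for concurrent heap-manipulating programs has a much easier task if every allocation returns a fresh address. Explicit memory management gives no such promise. One would therefore like to know for which programs the reuse of addresses can be ignored.

Haziza, Holík, Meyer, and Wolff [1] gave a sufficient condition, *pointer race freedom* (PRF): no dangling pointer is dereferenced, freed, or compared. It can be checked under garbage collection, but lock-free algorithms with version counters violate it by design. For these, [1] offers the more liberal *strong pointer race freedom* (SPRF) together with a weaker conclusion. The program is reduced to an ownership-respecting semantics, in which all addresses may still be reused.

We determine exactly when the reduction to garbage collection holds step by step. It turns out that both lock-free benchmarks of [1] admit it.

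**Example 1.** In Michael and Scott's queue [7], the link field of a node consists of a pointer and a counter. An enqueuer reads $(\mathsf{null},k)$ from the last node and is delayed. The node receives a successor, is dequeued, freed, and re-allocated, and its pointer is reset to $\mathsf{null}$. The enqueuer then performs a compare-and-swap on a cell that belongs to someone else. Under garbage collection, it would find the counter $k+1$. With reuse, it finds some counter that is at least $k+1$. So a value is read through a dangling pointer, depends on the allocator, and is tested. Yet the test fails in both semantics. ∎

Our notion of race accordingly looks at outcomes. Along a garbage-collected computation, we guess which objects could have shared an address and record what each load would then have returned. A race occurs when this would change a step.

**Contributions.** Call a program *oblivious* if each of its memory-managed computations has a garbage-collected twin that executes the same commands, accesses and releases the same objects, and stores and computes with the same values.

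1. We define *exact pointer race freedom* (XPRF) on garbage-collected computations.
   - (1.1) A program is oblivious if and only if it is XPRF. The two semantics are then bisimilar (Theorem 1).
   - (1.2) Obliviousness needs to be checked only for computations that reuse at most three addresses. For programs that store to each selector before loading it, three re-allocations suffice (Theorem 2). Both bounds are optimal (Proposition 1).
2. We define *committed pointer race freedom* (CPRF) for programs with restartable read-only sections.
   - (2.1) A program is oblivious up to failed and unfinished passes through these sections if and only if it is CPRF (Theorem 3).
   - (2.2) If the sections validate against a reclamation clock and guard against null, a PRF-style check under garbage collection implies CPRF (Theorem 4).
3. Treiber's stack [6] and Michael and Scott's queue [7], with unbounded counters, are oblivious (Theorem 5).

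Every PRF program that initializes pointer selectors before reading them is XPRF (Corollary 1). For such programs, Result (1.1) strictly weakens the hypothesis of the PRF guarantee and adds a converse.

**Related Work.** The closest successors of [1] are due to Meyer and Wolff. In [2], they show that computations reusing a single address suffice for verifying safety. In [3], a type system brings the whole verification down to garbage collection. Both works exclude dereferences of dangling pointers, as does the shape analysis in [5]. For programs that perform such dereferences, the best general reduction we know of is the SPRF theorem of [1], whose ownership reasoning is developed further in [4]. These programs are our subject, and Proposition 1 shows that a single address is not enough for them.

In another respect, [2] is more liberal than we are. It tolerates harmless ABAs, where a comparison succeeds because of reuse and the thread carries on. SPRF tolerates such comparisons as well. Programs that exhibit them are not oblivious, and we do not subsume those results.

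We borrow several ideas. Mimicking a shortest racy computation is the method of [1]. The step from a sufficient race condition to an exact, monitorable one parallels work on robustness against store buffers [10, 11], and the single deviating thread of Section 4 resembles the attacker in [11]. Tagging pointers with their allocation is known as provenance [12]; see [13] for its relation to allocator independence. Erasing failed read-only iterations follows [14]. Validating reads of reclaimed memory is the principle behind optimistic access [15] and version-based reclamation [16]. Finally, the data structures of Section 5, or close variants, have been verified directly under reuse [1, 8, 9]. What we add for them is the bisimulation with garbage collection.

## 2 Heap-manipulating Programs

**Syntax.** A program $P$ is a possibly infinite set of threads. A thread is a control-flow graph whose edges carry commands. Variables are shared or local, and hold pointers ($p,q$) or data ($x,y$). We write $u,v$ for either kind. There are finitely many selectors $f$, each holding pointers or data. The commands, assumed well typed, are

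$$
\begin{gathered}
u:=v \qquad u:=p.f \qquad p.f:=v \qquad x:=\mathsf{op}(x_1,\dots,x_n)\\
p:=\mathsf{malloc} \qquad \mathsf{free}(p) \qquad \mathsf{assert}\ u=v \qquad \mathsf{assert}\ u\neq v .
\end{gathered}
$$

The first four are called *copy*, *load*, *store*, and *operation*. Operations are total functions. A location with an outgoing assertion also has the complementary one. Atomic blocks are modeled by marking their inner locations as atomic. An edge is *ready* if it leaves the current location of its thread and no other thread is at an atomic location.

**Semantics.** A computation is a finite sequence of steps along ready edges. Initially, pointer variables are $\mathsf{null}$, and data variables follow an arbitrary but fixed valuation.

The $n$-th allocation creates *object* $n$ and places it at an address $\mathit{adr}(n)$, taken from an infinite supply. A pointer value is an object or $\mathsf{null}$. Selectors belong to addresses, so objects at the same address share them. An object is *live* from its creation until it is *released*.

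- **(Asgn)** Copies and operations have the usual meaning. A load or store through an object $g$ accesses $\mathit{adr}(g)$, whether or not $g$ is live. A load or store through $\mathsf{null}$ is a *fault*. This step ends the computation.
- **(Asrt)** An assertion can be executed if it is true. Objects are compared by address, and $\mathsf{null}$ equals only itself.
- **(Free)** Freeing $g$ releases the live object at $\mathit{adr}(g)$, if there is one. This object may differ from $g$. Freeing $\mathsf{null}$ does nothing.
- **(Malloc1)** The new object gets an unused address. Its pointer selectors are $\mathsf{null}$ and its data is arbitrary.
- **(Malloc2)** The new object gets a used address that holds no live object. The selectors keep their contents. This is a *re-allocation*.

The *memory-managed semantics* $\mathrm{MM}(P)$ uses all rules. The *garbage-collected semantics* $\mathrm{GC}(P)$ omits (Malloc2).

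Objects are bookkeeping only, since execution depends on nothing but their addresses. The model is that of [1], extended by atomic blocks and several data selectors. The other differences are that we record faults instead of discarding them and that tests against $\mathsf{null}$ are deterministic.

The *label* of a step consists of its thread, its edge, and the following information.

| Command | The label shows |
|---|---|
| $u:=p.f$ | the value of $p$ |
| $p.f:=v$ | the values of $p$ and $v$ |
| $x:=\mathsf{op}(x_1,\dots,x_n)$ | the values of $x_1,\dots,x_n$ |
| $\mathsf{free}(p)$ | the value of $p$, and the released object if any |
| $p:=\mathsf{malloc}$ | the initial data of the new object |
| copy, assertion | nothing further |

Calls and returns of methods are modeled as operations, so that their values are shown. A loaded value that is merely copied or tested is not shown.

**Definition 1 (Obliviousness).** A *twin* of $\tau\in\mathrm{MM}(P)$ is a computation in $\mathrm{GC}(P)$ with the same sequence of labels. Program $P$ is *oblivious* if every $\tau\in\mathrm{MM}(P)$ has a twin.

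A garbage-collected computation is determined by its labels, up to the names of addresses. Twins are therefore unique. We call $P$ *initializing* if, in $\mathrm{GC}(P)$, every load from $g.f$ is preceded by a store to $g.f$.

## 3 Exact Pointer Race Freedom

We first characterize obliviousness in terms of $\mathrm{GC}(P)$, and then bound the amount of reuse that a check has to consider. Proofs not given here are in Appendix A.

### 3.1 XPRF Guarantee

Fix a fault-free $\sigma\in\mathrm{GC}(P)$. We call the values that occur in $\sigma$ *real*. Write $g\prec h$ if $g$ is released before $h$ is created. A *chain partition* $\pi$ divides the objects of $\sigma$ into classes that are linearly ordered by $\prec$. We write $g\sim h$ if $g$ and $h$ are in the same class. The first object of a class is its *leader*.

A *write* to $g.f$ is a store to $g.f$ or, if $g$ is a leader, the creation of $g$. Let $M_i(g,f)$ be the real value written by the latest write, among the first $i$ steps, to some $h.f$ with $h\sim g$.

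**Definition 2 (Shadows and Plans).** Under $\pi$, every variable has a *shadow*, initially its real value.

- A copy $u:=v$ gives $u$ the shadow of $v$.
- A load $u:=p.f$ in step $i$, where $p$ has the real value $g$, gives $u$ the shadow $M_{i-1}(g,f)$.
- An operation or allocation sets the shadow of its target to the new real value.

The partition $\pi$ is a *plan* if, whenever step $i$ creates a non-leader $g$, each data selector $f$ of $g$ starts with the value $M_{i-1}(g,f)$.

Only real values enter $M_i$, so shadows never feed back into memory. Restricting a plan to a prefix of $\sigma$ gives a plan of that prefix.

**Definition 3 (Exact Pointer Race).** Let $\pi$ be a plan of $\sigma$, and let edge $e$ be ready after $\sigma$. Then $(\sigma,\pi,e)$ is an *exact pointer race*, or *race* for short, if one of the following holds.

- **(R1)** The label of $e$ shows a variable whose shadow differs from its real value.
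- **(R2)** $e$ is an assertion whose truth value changes when it is evaluated on the shadows, with $\sim$ as equality of objects.
- **(R3)** $e$ frees a released object $g$, and some $h\sim g$ is live.

Program $P$ is *XPRF* if there is no race.

**Theorem 1 (XPRF Guarantee).** *$P$ is oblivious if and only if it is XPRF. In this case, relating each computation to its twin is a strong bisimulation between $\mathrm{MM}(P)$ and $\mathrm{GC}(P)$.*

In particular, the two semantics of an XPRF program have the same finite and infinite sequences of labels. Linearizability, absence of faults, and lock-freedom all carry over.

The proof uses three lemmas. The *address partition* of $\tau\in\mathrm{MM}(P)$ groups the objects by address. A plan is *faithful* if no step of $\sigma$ is a race, when taken with the prefix before it and the restricted plan.

**Lemma 1.** *Let $\tau\in\mathrm{MM}(P)$ be fault-free, with twin $\sigma$ and address partition $\pi$. Then $\pi$ is a plan of $\sigma$. After $i$ steps of $\tau$, every variable holds its shadow, and selector $f$ at $\mathit{adr}(g)$ holds $M_i(g,f)$.*

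**Lemma 2.** *In the situation of Lemma 1, let $e$ be ready. If $(\sigma,\pi,e)$ is not a race, the $e$-steps after $\tau$ and after $\sigma$ have the same set of labels. If it is a race, these sets are disjoint, and $\tau$ has an extension by $e$ or its complement that has no twin. In particular, $\pi$ is faithful.*

**Lemma 3.** *Every faithful plan of $\sigma$ is the address partition of some $\tau\in\mathrm{MM}(P)$ with twin $\sigma$.*

### 3.2 Checking XPRF

A plan may describe the reuse of arbitrarily many addresses. A race, however, depends on at most three of them: one for each operand of a test, and one for the comparison itself.

**Theorem 2 (Checking XPRF).** *For every program $P$, the following are equivalent.*

- *(a) $P$ is oblivious.*
- *(b) There is no race whose plan has at most three non-singleton classes.*
- *(c) Every computation in $\mathrm{MM}(P)$ that reuses at most three addresses has a twin.*

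*If $P$ is initializing, they are also equivalent to:*

- *(d) Every computation in $\mathrm{MM}(P)$ with at most three re-allocations has a twin.*

*Proof.* Statement (a) implies the others, by definition and by Theorem 1. Assume that (a) fails. By Theorem 1, there is a race $(\sigma,\pi,e)$.

*Links.* Trace the final value of a variable $u$ back through copies. If it stems from the initial state, an operation, or an allocation, its shadow equals its real value under every chain partition. Otherwise, it stems from a load of some $g.f$. Its shadow was then supplied by a write $w$ to some $h.f$ with $h\sim g$. We call $\{g,h\}$ the *link* of $u$.

We select at most three pairs of $\sim$-equivalent objects.

- For (R1), select the link of the offending variable.
- For (R2), select the links of the two operands, where they exist. If the two shadows are $\sim$-equivalent objects, also select this pair.
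- For (R3), select the pair $\{g,h\}$ from the condition.

Let $\pi'$ be a refinement of $\pi$ that keeps each selected pair together and preserves the shadows of the variables just considered. The race condition then still holds under $\pi'$. This is immediate for (R1) and (R3). For (R2), equivalent shadows stay equivalent by the selection, and inequivalent ones stay inequivalent by refinement.

*General programs.* Let $\pi'$ keep the classes that contain a selected pair, and split all others into singletons. Both $M_i(g,f)$ and the condition on plans depend only on $\sigma$ and the class of $g$. Singletons satisfy that condition vacuously. Hence $\pi'$ is a plan, the relevant shadows are preserved, and (b) fails.

Now cut $\sigma$ before its first step that is a race under $\pi'$, if there is one. We obtain a race whose plan is faithful and is a restriction of $\pi'$. Lemmas 3 and 2 turn it into a computation without a twin. The last step of this computation is not an allocation, because allocations are never races. So it reuses at most three addresses, and (c) fails.

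*Initializing programs.* Let $\pi'$ instead be the finest partition that keeps the selected pairs together. It refines $\pi$, so it is a chain partition, and it has at most three non-leaders.

Consider a selected link $\{g,h\}$, with its load of $g.f$ and its write $w$. Some store to $g.f$ precedes the load. Under both $\pi$ and $\pi'$, the leader of the class of $g$ is created before that store. So under both partitions, the latest write before the load is a store. The stores to the $\pi'$-class of $g$ are among those to its $\pi$-class, and they include $w$. Hence $w$ is still the latest write, and the shadow is preserved.

The partition $\pi'$ may fail to be a plan. To repair this, replace in $\sigma$ the initial data of each non-leader by the values that Definition 2 demands. No load in $\sigma$ reads initial contents. The result is therefore a garbage-collected computation with the same edges, stores, and variable values. The $M_i$ are unchanged too, since they ignore the creation of non-leaders. We have obtained a race whose plan has at most three non-leaders. Cutting it and applying Lemmas 3 and 2 as before refutes (d). ∎

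**Proposition 1 (Optimality).** *There are sequential programs with the following properties, for any $k\ge1$.*

1. *An initializing program that is not oblivious, although all computations that reuse at most two addresses have twins.*
2. *A non-initializing program that is not oblivious, although all computations with fewer than $k$ re-allocations have twins.*
3. *An initializing program that can take a path impossible in $\mathrm{GC}(P)$, but only by reusing $k$ addresses.*

The last item explains why labels show values. If they showed control flow alone, there would be no bound at all.

Theorem 2(b) reduces XPRF to reachability under garbage collection.

**Proposition 2 (Instrumentation).** *One can add ghost code to $P$, which neither blocks $P$ nor changes its state, such that $P$ is oblivious if and only if the resulting program cannot reach a goal state under garbage collection. The ghost state consists of three records, three bits per object, and one shadow per variable.*

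Many programs can be handled without plans. The reason is the following observation.

**Lemma 4.** *Suppose no store in $\sigma$ goes to a released object. Let $g$ be live after step $i$. Let $f$ be a data selector, or a pointer selector such that $g.f$ has been stored to by then. Under every plan, $M_i(g,f)$ is the real content of $g.f$.*

**Corollary 1.** *$P$ is oblivious if all computations in $\mathrm{GC}(P)$ satisfy the following.*

- *(S1) No store or free goes to a released object.*
- *(S2) A value loaded from a released object, or from a pointer selector not yet stored to, is never shown or tested, even after being copied.*
- *(S3) No assertion compares two objects $g,h$ with $g\prec h$.*

A PRF program never dereferences, frees, or compares a released object under garbage collection [1]. If it also stores to pointer selectors before loading them, it satisfies (S1)–(S3). All its shadows are then real. By Lemmas 1 and 4, twins even agree on all variables and on the data and initialized pointers of live objects, which recovers the agreement of heaps in [1].

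Some proviso on initialization is needed for the check in [1] as well. The program

$$p:=\mathsf{malloc};\ p.\mathsf{next}:=p;\ \mathsf{free}(p);\ q:=\mathsf{malloc};\ r:=q.\mathsf{next};\ s:=r.\mathsf{next}$$

touches no released object under garbage collection, but does so once $q$ reuses the address of $p$.

## 4 Committed Pointer Race Freedom

An optimistic reader does more than Section 3 allows. It follows pointers found in reused cells, computes with their data, and takes paths that are impossible under garbage collection. Only afterwards does it validate its reads and, on failure, start over. Such programs are in general neither SPRF nor oblivious. We extend the characterization to them. Proofs are in Appendix B.

### 4.1 CPRF Guarantee

Let each thread come with disjoint sets of locations, called *sections*. The edges of a section are those that leave its locations. We require the following.

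- A section can be entered only at one location, its *entry*, which is not atomic.
- Its edges carry assertions, or copies, loads, and operations whose targets are local. These targets are the *scratch variables* of the section.
- The code at the entry first resets all scratch variables to constants.

An *attempt* is one pass of a thread through a section, starting at the entry. It is *aborted* when it returns to the entry. It is *committed* when it leaves the section or faults. Until then, it is *pending*. A computation is *settled* if all its attempts are committed.

**Lemma 5.** *In either semantics, deleting an aborted attempt, or an attempt after which its thread takes no step, leaves a computation with the same labels on the remaining steps.*

We look for races by running one additional attempt against a garbage-collected computation. Let $\sigma\in\mathrm{GC}(P)$ be settled and fault-free, and let thread $t$ be at an entry after $\sigma$. A *probe* consists of a path $e_1\dots e_m$ of a single attempt from this entry, and of positions $i_1\le\dots\le i_m=|\sigma|$. We require that $t$ takes no step in $\sigma$ after step $i_1$, and that scheduling each $e_j$ after step $i_j$ respects the atomic blocks.

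The *real run* of the probe starts from the real local values of $t$. It executes $e_j$ against the shared variables and the memory as they are after step $i_j$. The *shadow run* under a plan does the same with the shadows, the memory $M_{i_j}$, and $\sim$ as equality of objects. Each run maintains its own copy of the local variables and follows the pointers held in that copy. A run stops at a false assertion or after a fault.

**Definition 4 (Committed Pointer Race).** A *committed pointer race* consists of a settled, fault-free $\sigma\in\mathrm{GC}(P)$, a faithful plan $\pi$, and one of the following:

- **(C1)** an edge $e$ outside the sections such that $(\sigma,\pi,e)$ is a race, or
- **(C2)** a probe whose shadow run executes the whole path and commits, while the real run does not produce the same labels.

Program $P$ is *CPRF* if there is no committed pointer race.

Without sections, CPRF coincides with XPRF.

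**Theorem 3 (CPRF Guarantee).** *Every settled computation in $\mathrm{MM}(P)$ has a twin if and only if $P$ is CPRF. In this case, $\mathrm{MM}(P)$ and $\mathrm{GC}(P)$ have the same finite sequences of labels once aborted and pending attempts are deleted.*

Absence of faults thus carries over, and so does linearizability if calls and returns lie outside the sections. Progress need not carry over, because an attempt may cycle forever in reused memory.

### 4.2 Checking CPRF

By Theorem 3, only one attempt of one thread ever has to be run on reused memory. The number of reused addresses, however, cannot be bounded. To see this, put the loads and the summation in the program for Proposition 1(3) into a section that restarts unless the sum is $k$.

For a common form of validation, plans can be avoided altogether. Call $P$ *clocked* if it has the following shape.

- A shared integer $\mathit{Clock}$ is incremented in the same atomic block as every free, and is not written otherwise.
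- After its resets, every attempt executes $c:=\mathit{Clock}$ and does not assign $c$ again. It can leave the section only by $\mathsf{assert}\ c=\mathit{Clock}$.
- Every load in a section goes through a local variable that the thread has just asserted to be non-null.

An attempt is *overtaken* once a free has occurred after its step $c:=\mathit{Clock}$.

**Theorem 4 (Checking CPRF).** *Let $P$ be clocked. Suppose that in $\mathrm{GC}(P)$ every step, except those of already overtaken attempts, neither dereferences, frees, nor compares a released object, and loads no pointer selector that has not been stored to. Then $P$ is CPRF.*

This is the PRF check with overtaken attempts exempted. Such attempts may test, dereference, and compute with whatever they find in reused cells, for any number of steps.

## 5 Data Structures with Version Counters

We now treat the lock-free benchmarks of [1]. A *counted pointer* is a pair $(\mathsf{ptr},\mathsf{ver})$ with an unbounded integer counter. Pairs are read and compared atomically. We expand a comparison so that it tests the counters first, and tests the pointers only if the counters agree. The atomic block `cas(X, old, p)` compares `X` with `old` and, if they agree, sets `X` to `(p, old.ver + 1)`.

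In Treiber's stack, `Top` is counted and starts as $(\mathsf{null},0)$.

```
push(v):                         pop():
  node := malloc                   repeat
  node.data := v                     top := Top
  repeat                             if top.ptr = null return empty
    top := Top                       node := top.ptr.next
    node.next := top.ptr           until cas(Top, top, node)
  until cas(Top, top, node)        r := top.ptr.data
                                   free(top.ptr); return r
```

In Michael and Scott's queue, `Head`, `Tail`, and the `next` fields are counted. Initialization allocates a dummy object $c_0$, stores $\mathsf{null}$ to its pointer, and sets `Head` and `Tail` to $(c_0,0)$. Line E1 leaves the counter of the new node untouched, so the counter survives re-allocation.

```
enq(v):
E1  node := malloc; node.data := v; node.next.ptr := null
E2  tail := Tail
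E3  next := tail.ptr.next
E4  if tail ≠ Tail goto E2
E5  if next.ptr ≠ null { cas(Tail, tail, next.ptr); goto E2 }
E6  if not cas(tail.ptr.next, next, node) goto E2
E7  cas(Tail, tail, node)

deq():
D1  head := Head
D2  tail := Tail
D3  next := head.ptr.next
D4  if head ≠ Head goto D1
D5  if head.ptr = tail.ptr {
D6     if next.ptr = null return empty
       cas(Tail, tail, next.ptr); goto D1 }
D7  r := next.ptr.data
D8  if not cas(Head, head, next.ptr) goto D1
D9  free(head.ptr); return r
```

**Theorem 5.** *With unbounded counters and any number of threads calling the methods, the stack and the queue are oblivious. Their memory-managed and garbage-collected semantics are therefore bisimilar.*

The proof, in Appendix C, reasons only about garbage-collected computations. The stack falls under Corollary 1. The queue does not, because of Example 1, and needs Theorem 1.

## 6 Conclusion

We have characterized the programs whose memory-managed and garbage-collected semantics agree step by step, without restricting the use of dangling pointers. The condition can be monitored under garbage collection by tracking three addresses, and this number is optimal. A second characterization covers restartable read-only sections. The results assume sequential consistency and freed memory that stays accessible. We have not implemented the monitor, so its cost in an automated analysis remains to be measured.

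## References

1. F. Haziza, L. Holík, R. Meyer, S. Wolff. Pointer race freedom. VMCAI 2016. arXiv:1511.00184.
2. R. Meyer, S. Wolff. Decoupling lock-free data structures from memory reclamation for static analysis. POPL 2019. arXiv:1810.10807.
3. R. Meyer, S. Wolff. Pointer life cycle types for lock-free data structures with memory reclamation. POPL 2020. arXiv:1910.11714.
4. L. Holík, R. Meyer, T. Vojnar, S. Wolff. Effect summaries for thread-modular analysis. SAS 2017. arXiv:1705.03701.
5. S. Wolff et al. Arithmetizing shape analysis. arXiv:2408.09037.
6. R. K. Treiber. Systems programming: coping with parallelism. IBM Report RJ 5118, 1986.
7. M. M. Michael, M. L. Scott. Simple, fast, and practical non-blocking and blocking concurrent queue algorithms. PODC 1996.
8. P. A. Abdulla, F. Haziza, L. Holík, B. Jonsson, A. Rezine. An integrated specification and verification technique for highly concurrent data structures. TACAS 2013.
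9. S. Doherty, L. Groves, V. Luchangco, M. Moir. Formal verification of a practical lock-free queue algorithm. FORTE 2004.
10. S. Burckhardt, M. Musuvathi. Effective program verification for relaxed memory models. CAV 2008.
11. A. Bouajjani, E. Derevenetc, R. Meyer. Checking and enforcing robustness against TSO. ESOP 2013.
12. K. Memarian et al. Exploring C semantics and pointer provenance. POPL 2019.
13. A. Azevedo de Amorim, C. Hriţcu, B. C. Pierce. The meaning of memory safety. POST 2018. arXiv:1705.07354.
14. C. Flanagan, S. N. Freund, S. Qadeer. Exploiting purity for atomicity. ISSTA 2004.
15. N. Cohen, E. Petrank. Efficient memory management for lock-free data structures with optimistic access. SPAA 2015.
16. G. Sheffi, M. Herlihy, E. Petrank. VBR: version based reclamation. DISC 2021. arXiv:2107.13843.

## A Proofs in Section 3

*Proof (of Lemma 1).* The labels of frees agree, so the same objects are live in $\tau$ and $\sigma$ at all times. We use induction on $i$. The initial states coincide. Consider step $i$.

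- A copy treats values in $\tau$ and shadows alike.
- An operation has the same arguments in both computations. Its result in $\tau$ is the real value, which is the new shadow.
- A load goes through the same object $g$ in both. By the hypothesis, $\tau$ reads $M_{i-1}(g,f)$, which is the new shadow.
- A store writes the same value through the same $g$ in both. In $\tau$, it affects precisely the objects $h\sim g$, as it does in $M_i$.
- (Malloc1) creates a leader. Its data agrees in both computations by the label, and its pointers are $\mathsf{null}$.
- (Malloc2) adds an object $g$ to a class whose members are all released, so the class remains a chain. Neither the memory of $\tau$ nor $M$ changes. By the label, $\sigma$ gives $g$ the data found at $\mathit{adr}(g)$, which is $M_{i-1}(g,\cdot)$. This is the condition on plans.

Both kinds of allocation assign the same object in $\tau$ and $\sigma$. Assertions and frees change neither variables nor selectors. ∎

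*Proof (of Lemma 2).* An allocation is never a race. By (Malloc1), it can have any initial data after both computations, so the sets of labels agree.

Every other edge has at most one step. By Lemma 1, an assertion is evaluated after $\tau$ on the shadows, with $\sim$ as equality. If (R2) fails, it is enabled after both computations or after neither. If (R2) holds, it is enabled after exactly one. Then either the assertion or its complement is enabled after $\tau$ but not after $\sigma$.

The remaining commands are always enabled, possibly as faults. By Lemma 1, the shown variables agree if and only if (R1) fails. Suppose they agree and $e$ frees an object $g$. If $g$ is live, both computations release $g$. Otherwise, $\sigma$ releases nothing, and $\tau$ releases an object exactly if (R3) holds.

A twin of an extension of $\tau$ must extend $\sigma$. So in the racy case, the extension we found has no twin. Faithfulness follows by applying the disjointness claim to the prefixes of $\tau$. ∎

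*Proof (of Lemma 3).* We build $\tau$ step by step. A step other than an allocation is not a race, so Lemma 2 provides a step with the same label. For the creation of a leader, use (Malloc1) with the same data. For a non-leader, all earlier members of its class are released, so their address is available to (Malloc2). By Lemma 1 and the condition on plans, this address holds the initial data chosen in $\sigma$. ∎

*Proof (of Theorem 1).* Let $P$ be XPRF. By Lemma 2, a fault-free computation and its twin have extensions with the same labels. After a fault, neither has an extension. Induction on the length shows that every computation has a twin, and the same two facts show that the twin relation is a bisimulation.

Conversely, take a race $(\sigma,\pi,e)$ with $\sigma$ shortest. Then $\pi$ is faithful. Lemmas 3 and 2 give a computation without a twin. ∎

*Proof (of Proposition 1).* (1) Consider the following program. We name each object after the variable that receives it.

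```
w1 := malloc; w2 := malloc; a := malloc; b := malloc; c := malloc
a.next := w1; b.next := w2
free(a); free(b); free(c)
a' := malloc; b' := malloc; c' := malloc
a'.next := c; b'.next := c'; c'.next := null
p := a.next; q := b.next
if p = q then ... else ...
```

Both branches terminate at once. Every computation has a twin up to the final test, and under garbage collection $p=w_1\ne w_2=q$. So a computation lacks a twin exactly if it finds $p=q$.

The only possible re-allocations place primed objects at the addresses of $a,b,c$, at most one at each. The two loads read different addresses and hence see different stores. They return two different values among $w_1,w_2,c,c',\mathsf{null}$. Of these, only $c$ and $c'$ can share an address. The test therefore succeeds exactly if $a'$ and $b'$ occupy the addresses of $a$ and $b$, in either order, and $c'$ occupies that of $c$. This is possible and reuses three addresses.

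(2) Consider the following program over the integers.

```
p := malloc; p.data := 0; free(p)
repeat k times:
   q := malloc; x := q.data; x := x + 1; q.data := x; free(q)
y := p.data
if y = k then ... else ...
```

Every computation has a twin up to the test, obtained by matching the initial data. In the twin, $y=0$. In the computation itself, $y$ is the number of re-allocations of the address of $p$. A twin is missing exactly if this number is $k$ and the test is executed.

(3) Allocate $a_1,\dots,a_k$, store $0$ in each, and free them all. Allocate $b_1,\dots,b_k$ and store $1$ in each. Load the data of all $a_i$, add up the values, and test whether the sum is $k$. The sum is the number of reused addresses, which is $0$ under garbage collection. ∎

*Proof (of Proposition 2).* Each object gets a flag saying whether it is released, and a color in $\{0,1,2,3\}$. Objects of color $0$ are singletons, and every other color stands for one class. For $c\ge1$, a record $B_c$ has one entry per selector and a status: unused, occupied, or vacant. The following ghost code runs atomically with each command.

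- An allocation guesses a color. Color $0$ is always allowed. Color $c\ge1$ is allowed if $B_c$ is unused, in which case $B_c$ receives the contents of the new object. It is also allowed if $B_c$ is vacant and agrees with the new object on the data. In both cases, $B_c$ becomes occupied.
- A store to an object of color $c\ge1$ also updates $B_c$. Releasing such an object makes $B_c$ vacant.
- A load takes its shadow from $B_c$ if the object has color $c\ge1$, and from the object otherwise. All other shadows follow Definition 2.

By induction, $B_c$ holds $M_i(g,\cdot)$ for the objects $g$ of color $c$, and it is occupied exactly if one of them is live. The allowed guesses thus describe exactly the plans with at most three non-singleton classes. Conditions (R1)–(R3) can be read off this state. The ghost code evaluates them for each ready edge and signals the goal if one holds. Theorem 2(b) concludes the proof. ∎

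*Proof (of Lemma 4).* While $g$ is live, no other member of its class is live or is created. So every store to the class since the creation of $g$ has gone to $g$. If there was a store to $g.f$, the latest one determines both values. Otherwise, $f$ is a data selector and $g.f$ has its initial value. This value equals $M_i(g,f)$, either because $g$ is a leader or by the condition on plans. ∎

*Proof (of Corollary 1).* A ready edge, or its complement, can always be executed. Hence (S1)–(S3) apply to ready edges as well. By (S1), (S2), and Lemma 4, every shown or tested variable has its real value as its shadow. This excludes (R1). It also shows that (R2) requires a comparison of distinct objects in one class, which (S3) excludes. Finally, (S1) excludes (R3). Theorem 1 applies. ∎

## B Proofs in Section 4

*Proof (of Lemma 5).* An attempt changes only the location and the scratch variables of its thread. After the deletion, the thread waits at the entry. The entry is not atomic, so the other threads are unaffected. If the thread moves again, it starts a new attempt in the same section and resets the scratch variables before reading them. ∎

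*Proof (of Theorem 3).* We begin with an observation. Let $\tau_0\in\mathrm{MM}(P)$ be settled and fault-free, with twin $\sigma$ and address partition $\pi$. Consider the computations $\tau$ obtained from $\tau_0$ by inserting one committed attempt whose last step is the last step of $\tau$. By Lemma 1, these attempts are exactly the committing shadow runs of probes of $\sigma$ under $\pi$. We claim:

$(\ast)$ $\tau$ has a twin if and only if the real run of the probe produces the same labels as its shadow run.

If the labels agree, inserting the real run into $\sigma$ gives a twin. Conversely, take a twin of $\tau$ and delete the attempt. By Lemma 5, this leaves a twin of $\tau_0$, which must be $\sigma$. So the deleted attempt is the real run.

Now let $\tau$ be a shortest settled computation without a twin. There are two cases.

- The last step lies outside the sections. Then the preceding prefix is settled and has a twin. By Lemma 2, its address partition is faithful and the last step is a race. This is (C1).
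- The last step completes a committed attempt. Deleting this attempt leaves a shorter, settled, fault-free $\tau_0$, which has a twin. Its address partition is faithful by Lemma 2, and $(\ast)$ yields (C2).

Conversely, take a committed pointer race on $\sigma$ and $\pi$. Lemma 3 gives a computation $\tau_0$ with twin $\sigma$ and address partition $\pi$. It is settled, since this depends only on the labels. For (C1), Lemma 2 extends $\tau_0$, by a step outside the sections, to a computation without a twin. For (C2), insert the shadow run into $\tau_0$ and apply $(\ast)$. Both resulting computations are settled.

The last claim of the theorem follows from Lemma 5 and $\mathrm{GC}(P)\subseteq\mathrm{MM}(P)$. ∎

*Proof (of Theorem 4).* Let $\sigma\in\mathrm{GC}(P)$ be settled and fault-free, and let $\pi$ be a plan. Every attempt in $\sigma$ passed the clock test, so none was overtaken. The hypothesis thus applies to all steps of $\sigma$. By Lemma 4, all shadows along $\sigma$ are real.

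A ready edge outside the sections frees and compares only live objects or $\mathsf{null}$. Distinct live objects lie in different classes. So (C1) is impossible.

Consider a probe whose shadow run commits. By the null tests, this run does not fault, so it passes the clock test. The shadow of $\mathit{Clock}$ is real. Hence no free occurs in $\sigma$ after the position of $c:=\mathit{Clock}$.

We show by induction on $j$ that both runs execute $e_1,\dots,e_j$ with the same labels and local values. They start with the same values. Insert the first $j-1$ steps of the real run into the first $i_j$ steps of $\sigma$. This is a garbage-collected computation after which $e_j$ is ready and the attempt is not overtaken. So the hypothesis applies to $e_j$ or its complement.

- A load reads a data selector or an initialized pointer selector of a live object. Both runs obtain the same value by Lemma 4.
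- An assertion compares data, live objects, or $\mathsf{null}$. It has the same truth value in both runs.
- Copies and operations read equal values.

Hence (C2) is impossible as well. ∎

## C Proof of Theorem 5

All computations in this appendix are garbage-collected. Invariants refer to the states between atomic blocks.

**The stack.** Every write to `Top` increments its counter. Equal counters in a `cas` thus mean that `Top` is unchanged since `top := Top`. By induction, the objects reachable from `Top` form an acyclic list of live objects whose selectors are initialized and no longer written. An object enters this list at most once. It is freed only once, by the thread that removed it.

Stores go to objects that have not yet been pushed, so (S1) holds. The only load that can hit a released object is that of `top.ptr.next`. In that case, `Top` has changed, the `cas` fails at the counter, and `node` is overwritten before any use. This gives (S2). Pointers are compared with $\mathsf{null}$, or after equal counters, when they are identical. This gives (S3), and Corollary 1 applies.

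**The queue: invariants.** Let $c_0$ be the dummy, and let $c_1,\dots,c_n$ be the objects linked by successful executions of E6, in this order. They are distinct. Let $k_i$ be the initial counter of $c_i$. We claim the following.

- **(I1)** $c_i.\mathsf{next}=(c_{i+1},k_i+1)$ for $i<n$, and $c_n.\mathsf{next}=(\mathsf{null},k_n)$.
- **(I2)** $\mathsf{Head}=(c_h,h)$ and $\mathsf{Tail}=(c_t,t)$ with $h\le t\le n$. The indices $h,t,n$ never decrease.
- **(I3)** Only objects $c_i$ with $i<h$ are freed, each at most once.

We use induction. By (I2), the snapshots of a thread have the form `head` $=(c_i,i)$ and `tail` $=(c_j,j)$, with $i\le j$ after D2.

Line E6 is reached with `next` $=(\mathsf{null},k_j)$. It therefore succeeds only if $j=n$, and it preserves (I1).

A `cas` on `Tail` succeeds only if $t=j$. Its new pointer is $c_{j+1}$: in E5 and D6 it was read from $c_j$, and in E7 the thread itself linked it after $c_j$.

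Line D7 is reached only if $i<j$. Then $c_{i+1}$ was linked before D3, so `next.ptr` $=c_{i+1}$. Line D8 succeeds only if $h=i$, and it sets $h$ to $i+1\le j\le t$. This completes (I2). The unique thread that moves $h$ from $i$ to $i+1$ frees $c_i$, which gives (I3).

**The queue: absence of races.** Fix a plan. Frees go to live objects by (I3), so (R3) is impossible. Stores go to unlinked objects or to $c_n$, all of which are live. Loads go to objects $c_i$, whose pointers are initialized. By Lemma 4, a shadow can thus differ from the real value only after a load from a released object. There are four candidates.

- *E3.* If $c_j$ is released, then $j<h\le t$. Line E4 finds different counters, and `next` is overwritten before any use.
- *D3.* If $c_i$ is released, then $i<h$. Line D4 finds different counters, with the same consequence.
- *D7.* If $c_{i+1}$ is released, then $i+1<h$. Line D8 fails at the counter, and this value of `r` is never used.
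- *E6.* Suppose $c_j$ is released. The loaded counter is compared with `next.ver`. The latter has real value and shadow $k_j$, because E4 was passed and so E3 read a live object. The loaded counter has the real value $k_j+1$.

  To bound its shadow, consider the counter that $M$ records for the class of $c_j$. After the creation of the leader, it changes only by a successful E6 on a live member $c_m$. By Lemma 4, it then changes from $k_m$ to $k_m+1$. So it never decreases. It was $k_j+1$ when $c_{j+1}$ had just been linked, which happened before $c_j$ was released. Hence the shadow is at least $k_j+1$. The comparison fails on the real values and on the shadows, and the loaded pair is not used further.

This excludes (R1). It also shows that every other assertion has operands whose shadows are real. For (R2), it remains to check that no assertion compares distinct objects of one class.

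The pointer comparisons in E5, E6, and the null test in D6 involve $\mathsf{null}$. Pointer comparisons with `Head` or `Tail` follow equal counters, so by (I2) they compare identical objects.

This leaves D5, which compares $c_i$ and $c_j$. Both may be released by then. However, D4 was passed, so $h=i$ held throughout D1–D4, and $t=j$ held at D2. By (I3), both objects were live at D2. They are therefore identical or unrelated by $\prec$, and in the latter case they lie in different classes.

The queue is thus XPRF, and Theorem 1 completes the proof. ∎
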